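\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\nrm}[1]{\|#1\|_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\allowdisplaybreaks

\begin{document}
\title{SPIRE: An optimal scale-invariant stochastic proximal alternating method for multilinear optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
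Proximal alternating linearized minimization (PALM) takes its step-sizes from the partial Lipschitz moduli at the current iterate. Measured in these moduli, its rate needs neither a global Lipschitz constant nor bounded iterates. The guarantees for variance-reduced versions such as SPRING lose this property, although matrix and tensor factorizations have no global Lipschitz constant. We determine how much variance reduction can gain without these assumptions. For an average of $n$ non-negative smooth losses of multilinear maps, with possibly non-convex cone constraints or sparsity penalties, we give a method that uses PALM's step-sizes and is invariant under rescaling of the factors. For a fixed number of factors and initial gap $\Delta$, it reaches accuracy $\epsilon$ with $\cO(n+\min\{n,\sqrt{n\kappa}\}\Delta/\epsilon^2)$ oracle calls in expectation. Here $\kappa=\chi r/\vartheta$, where $\chi$ compares the smoothness of one component with that of the average, $r$ is the rank of the factors, and $\vartheta$ is the fraction of the loss that the model can explain. We prove a matching lower bound for all randomized algorithms. For sparse non-negative factorization of an $m\times m$ matrix at fixed rank, the accuracy-dependent cost falls from order $m^2$ to order $m^{3/2}$.
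\end{abstract}

\section{Introduction}

Many models in imaging and data analysis are products of unknown factors: a dictionary and its codes, an image and a blur kernel, the modes of a tensor, or the layers of a linear network. Fitting such a model to $n$ observations leads to a finite sum, which is usually minimized one factor at a time. When $n$ is large, it is natural to sample the sum. If the gradients are globally Lipschitz, recursive variance reduction lowers the cost of a step from $n$ component gradients to about $\sqrt n$, and this is optimal \cite{spider,sarah,peng,zhougu}.

Products of factors fall outside this theory. Their curvature in one factor grows with the size of the others. Multiplying one factor by $t$ and dividing another by $t$ leaves the fit unchanged, yet makes the Lipschitz constant as large as one likes. Sublevel sets are unbounded, and for some tensors every minimizing sequence diverges \cite{desilva}. Deterministic alternating methods cope by adapting each step-size to the other factors. This paper asks how much of the $\sqrt n$ saving survives in that setting, and answers the question up to a constant.

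\subsection{Multilinear, non-convex optimization}

Let $z=(z^1,\dots,z^\ell)$ consist of $\ell\ge2$ blocks. We consider
\begin{equation}\label{eq:problem}
\min_z\Big\{\Phi(z):=F(z)+\sum_{j=1}^\ell R_j(z^j)\Big\},\qquad
F:=\frac1n\sum_{i=1}^nF_i,\qquad F_i(z):=f_i\big(\cM_i(z^1,\dots,z^\ell)\big),
\end{equation}
where each $\cM_i$ is a multilinear map into a Euclidean space. We write $\|\cdot\|$ for Euclidean norms and assume the following.
\begin{enumerate}[label=(\textbf{A.\arabic*}),ref=A.\arabic*,leftmargin=3.75em]
\item\label{A1} Each $R_j$ is proper, lower semi-continuous and non-negative.
\item\label{A2} Each $f_i$ is non-negative and has a $1$-Lipschitz gradient.
\item\label{A3} There are $r,\chi\ge1$ and, on each block, a norm with $\nrm u\le\|u\|\le\sqrt r\,\nrm u$, such that for all $z$ and $j$,
\[
\frac1n\sum_{i=1}^n\|\cM_i(z)\|^2\le L_j(z)\|z^j\|^2,\qquad
\max_i\|\cM_i(z)\|^2\le\chi L_j(z)\|z^j\|^2,
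\]
where $L_j(z):=\prod_{j'\ne j}\nrm{z^{j'}}^2$.
\item\label{A4} The starting point is better than the zero model: $\Phi(z_0)<F(0)$.
\end{enumerate}
Nothing is assumed to be convex, coercive or bounded. The number $L_j(z)$ is a Lipschitz modulus of $\nabla_jF$ in the block $z^j$. Assumption \eqref{A4} keeps these moduli positive on $\{\Phi\le\Phi(z_0)\}$, because $F(z)=F(0)$ as soon as one block vanishes.

For example, let $\cM_i(z)=Z^1\cdots Z^\ell a_i$, with data scaled so that $\frac1n\sum_ia_ia_i^\top$ has spectral norm one. Then \eqref{A3} holds with $\nrm\cdot$ the spectral norm, $r$ the largest possible rank of a factor, and $\chi=\max_i\|a_i\|^2$. One may instead use Frobenius norms, which gives $r=1$ and shorter steps.

Our sharpest result concerns regularizers that satisfy
\begin{equation}\label{eq:doubling}
R_j(2u)\le2R_j(u)\qquad\text{for all }u\text{ and }j.
\end{equation}
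This covers indicators of closed cones (non-negativity, sparsity, bounded rank), norms, the $\ell_0$ penalty, concave sparsity penalties, and their sums. We put
\[
\Delta:=\Phi(z_0)-\inf\Phi,\qquad
\vartheta:=1-\frac{\inf\Phi}{F(0)}\in(0,1],\qquad
\kappa:=\frac{\chi r}{\vartheta}.
\]
We call $\vartheta$ the \emph{explained fraction}. For least squares, it is the uncentered coefficient of determination of the best fit.

\paragraph{Proximal alternating linearized minimization \cite{palm}}
PALM replaces one block at a time by a point of $\prox_{\gamma R_j}(z^j-\gamma\nabla_jF(z))$, where $\gamma=1/(cL_j(z))$ and $c>1$. Define the \emph{normalized gradients}
\[
G_{i,j}(z):=\nabla_jF_i(z)\big/\sqrt{L_j(z)},\qquad G_j(z):=\tfrac1n\textstyle\sum_iG_{i,j}(z).
\]
Then PALM moves $z^j$ to $z^j+d/\sqrt{L_j(z)}$, where $d$ attains
\begin{equation}\label{eq:delta}
\delta_j(z,g;c):=-\min_d\Big\{\ip gd+\tfrac c2\|d\|^2+R_j\big(z^j+d/\sqrt{L_j(z)}\big)-R_j(z^j)\Big\}\ \ge0
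\end{equation}
with $g=G_j(z)$. We measure stationarity by this model decrease, in the manner of \cite{karimi}:
\[
\cE(z):=8\max_j\delta_j(z,G_j(z);4).
\]
Without regularizers, $\cE(z)=\max_j\|\nabla_jF(z)\|^2/L_j(z)$. We call $z$ an \emph{$\epsilon$-solution} if $\cE(z)\le\epsilon^2$ and $\Phi(z)\le\Phi(z_0)$. The second condition excludes the useless stationary points with a vanishing model. A PALM step with $c=4$ on the best block lowers $\Phi$ by at least $\cE(z)/8$. Hence PALM, skipping blocks that are already nearly stationary, finds an $\epsilon$-solution with
\begin{equation}\label{eq:palmrate}
\cO(n+n\Delta/\epsilon^2)
\end{equation}
calls to the \emph{oracle} $(i,z)\mapsto(F_i(z),\nabla F_i(z))$. No other feature of the problem enters this bound.

\paragraph{SPRING \cite{spring}}
Driggs, Tang, Liang, Davies and Sch\"onlieb equip PALM with variance-reduced estimators. With SARAH \cite{sarah}, they bring the generalized gradient map below $\epsilon$ in $\cO(\sqrt nL/\epsilon^2)$ calls. Their $L$ bounds the partial moduli and the joint Lipschitz constant along the entire trajectory, and the step-sizes in the theorem are chosen from it. For problem \eqref{eq:problem}, no such constant is available in advance. Their experiments use estimates of the current moduli instead, a choice that their theorems do not cover.

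\subsection{Scale-invariant stochastic PALM}

Let $P(z):=\prod_j\nrm{z^j}$ be the \emph{size} of the model. A step $d$ in one block can change the normalized component gradients of another block by about $(1+\sqrt{F(z)}/P(z))\|d\|$. This factor governs the variance of a recursive estimator, and it is unbounded on $\{\Phi<F(0)\}$.

Algorithm \ref{alg} keeps the step-size $1/(2L_j(z))$ and modifies SPRING in three ways. It applies the SARAH recursion to normalized gradients, so that old errors are not amplified when a modulus shrinks. It charges each step for the change it may cause, and draws a batch proportional to the charge. Finally, it discards an epoch that has increased the objective.

\begin{algorithm}[ht]
\caption{SPIRE: \textbf{S}cale-invariant \textbf{P}roximal alternat\textbf{i}ng method with \textbf{R}ecursive \textbf{E}stimates}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize}: $\bar z=z_0$, $\ B=F(0)$, $\ \eta=\epsilon/3$, $\ \Lambda=\frac\eta2\sqrt{n/(\ell\chi)}$.
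\WHILE{$\cE(\bar z)>\epsilon^2$}
\STATE Start an epoch: $z=\bar z$, $\ S=0$, and $g_j=G_j(\bar z)$ for all $j$.
\WHILE{some block has $\delta_j(z,g_j;2)>\eta^2$}
\STATE Take the next such block $j$ in cyclic order, and let $d$ attain $\delta_j(z,g_j;2)$.
\STATE Let $z_+$ be $z$ with $z^j$ replaced by $z^j+d/\sqrt{L_j(z)}$.
\STATE $\omega=\delta_j(z,g_j;2)+\frac14\|d\|^2$, $\quad\xi=2\sqrt\omega+6\sqrt B\min\{1,\sqrt\omega/P(z)\}$, $\quad S\leftarrow S+\xi$.
\STATE \textbf{if} $S>\Lambda$ or $P(z_+)=0$, set $z\leftarrow z_+$ and leave the inner loop.
\STATE Draw $b=\lceil n\xi/\Lambda\rceil$ independent uniform indices $i_1,\dots,i_b$.
\STATE $g_m\leftarrow g_m+\frac1b\sum_{a=1}^b\big(G_{i_a,m}(z_+)-G_{i_a,m}(z)\big)$ for all blocks $m$, and then $z\leftarrow z_+$.
\ENDWHILE
\STATE Evaluate all components at $z$. \textbf{if} $\Phi(z)\le\Phi(\bar z)$, set $\bar z\leftarrow z$.
\ENDWHILE
\RETURN $\bar z$
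\end{algorithmic}
\end{algorithm}

\begin{remark}
The algorithm does not use $\Delta$, $\vartheta$ or $r$. Rescale the blocks by positive numbers $t_j$ with $\prod_jt_j=1$, and replace $R_j$ by $R_j(\cdot/t_j)$. Then $G_{i,j}$, $P$, $\delta_j$ and $\cE$ are unchanged, so the whole run is rescaled in the same way and has the same cost.
\end{remark}

\subsection{Contributions}

\paragraph{Convergence rate of the scale-invariant residual}
Under \eqref{eq:doubling}, SPIRE returns an $\epsilon$-solution with probability one, after
\[
\cO\Big(n+\min\big\{n,\sqrt{\ell\kappa n}\big\}\,\frac{\Delta}{\epsilon^2}\Big)
\]
oracle calls in expectation (Theorem \ref{thm:upper}). The unbounded factor $\sqrt F/P$ is controlled by a dichotomy. Either the size of the model is comparable to the square root of the gain $F(0)-\Phi(z)$ or larger, or the next step increases that gain by a fixed fraction of itself. Expensive steps are therefore rare. For arbitrary regularizers, including box constraints, we obtain $\cO(n+\sqrt{\ell\chi rn}\,\log(en)F(0)/\epsilon^2)$. Under an error bound, the convergence is linear.

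\paragraph{A matching lower bound}
For two blocks, $\vartheta\le1/2$ and $\Delta/\epsilon^2\ge Cn$, every randomized algorithm needs
\[
\Omega\Big(\min\big\{n,\sqrt{\kappa n}\big\}\,\frac{\Delta}{\epsilon^2}\Big)
\]
calls, even without regularizers (Theorem \ref{thm:lower}). The upper bound is thus optimal in $n$, $\chi$, $r$, $\vartheta$, $\Delta$ and $\epsilon$ simultaneously. The best worst-case speed-up over \eqref{eq:palmrate} is of order $\max\{1,\sqrt{n\vartheta/(\chi r)}\}$. In particular, PALM itself is optimal when the model explains less than a fraction $\chi r/n$ of the loss.

\paragraph{Sparse matrix factorization}
For the Sparse-NMF and Sparse-PCA problems of \cite{spring}, the same analysis gives a saving in arithmetic operations, with no incoherence or conditioning assumption on the data (Corollary \ref{cor:nmf}).

\subsection{Prior Art}

The inertial variant of SPRING \cite{hertrich} and the cyclic variance-reduced method of Cai \emph{et al.}\ \cite{cai} also rely on uniform bounds for the way one partial gradient varies with the other blocks. Variance reduction under generalized smoothness \cite{chen} bounds the curvature by a function of the gradient. That condition fails for $(xy-1)^2$, whose Hessian is unbounded on its set of minimizers.

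The closest result without a global Lipschitz constant is due to Zhang \cite{zhang}, who obtains the $\sqrt n$ dependence for Bregman methods with polynomial kernels. For factorization of a matrix $A$, such kernels \cite{mukkamala} amount to one modulus of order $\|X\|_F^2+\|Y\|_F^2+\|A\|_F$ for both blocks. This can exceed PALM's moduli by an arbitrary factor, and the resulting steps and stationarity measures are not scale-invariant. To our knowledge, no earlier variance-reduced method has been shown to improve on \eqref{eq:palmrate} without assuming bounded iterates or a global constant.

Several of our ingredients are borrowed. The recursion is that of SARAH and SPIDER \cite{spider,sarah}, and our normalization plays the role of the vector transport in their Riemannian versions \cite{kasai}. Batch sizes proportional to path length are used by Zhou \cite{qzhou}. For exact alternating least squares, the gain equals half the squared norm of the model, an identity exploited by Uschmajew \cite{uschmajew}. Lemma \ref{lem:size} is a substitute for it that tolerates linearization, general losses and regularizers. The role of a ratio like $\chi$ in imaging is studied in \cite{tang}.

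Lower bounds of order $\sqrt n/\epsilon^2$ are known under mean-squared smoothness \cite{spider,zhougu} and, recently, under individual smoothness \cite{peng}. They involve neither $r$ nor $\vartheta$. Our construction uses randomly oriented chains \cite{carmon,woodworth} and a smooth selector of the active level in the spirit of \cite{arjevani}. Its new feature is that the chain passes through a bilinear least-squares term whose variables return to rest after each level.

\section{Preliminaries}

\paragraph{Notation}
We write $B:=F(0)$ and call $D(z):=B-\Phi(z)$ the \emph{gain}. Thus $\sup D=\vartheta B\le B$ and $D(z_0)=\vartheta B-\Delta>0$. If $D(z)>0$, then $F(z)<B$ and $P(z)>0$. By \eqref{A3},
\begin{equation}\label{eq:output}
\tfrac1n\textstyle\sum_i\|\cM_i(z)\|^2\le L_j(z)\|z^j\|^2\le rP(z)^2 .
\end{equation}
By \eqref{A2}, $\|\nabla f_i\|^2\le2f_i$, so $\sqrt{f_i}$ is $(1/\sqrt2)$-Lipschitz. The minimum in \eqref{eq:delta} is attained by \eqref{A1}.

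\paragraph{Relation to the gradient map}
Let $d$ attain $\delta_j(z,G_j(z);8)$. Using the same $d$ with $c=4$ gives $\delta_j(z,G_j(z);4)\ge2\|d\|^2$. Hence, for $\gamma=1/(8L_j(z))$, every $u\in\prox_{\gamma R_j}(z^j-\gamma\nabla_jF(z))$ satisfies
\[
\|(z^j-u)/\gamma\|^2=64L_j(z)\|d\|^2\le4L_j(z)\cE(z).
\]
So $\cE$ controls the usual gradient map through the moduli at the output point alone.

\subsection{Elementary Lemmas}

In this subsection, $z\in\dom\Phi$ and $P(z)>0$. The first lemma describes the effect of an error in the gradient.

\begin{lemma}[Inexact Step]\label{lem:step}
Let $g=G_j(z)+e$, let $d$ attain $\delta_j(z,g;2)$, and define $z_+$ and $\omega$ as in Algorithm \ref{alg}. Then
\[
D(z_+)\ge D(z)+\omega-\|e\|^2\qquad\text{and}\qquad
\delta_j(z,G_j(z);4)\le\delta_j(z,g;2)+\tfrac14\|e\|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{A2} and \eqref{A3}, $F(z_+)\le F(z)+\ip{G_j(z)}d+\frac12\|d\|^2$. Therefore
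\[
\Phi(z_+)-\Phi(z)\le-\delta_j(z,g;2)-\tfrac12\|d\|^2-\ip ed\le-\omega+\|e\|^2 .
\]
For the second claim, insert $\ip{G_j(z)}{d'}+2\|d'\|^2\ge\ip g{d'}+\|d'\|^2-\frac14\|e\|^2$ into \eqref{eq:delta}.
\end{proof}

The next lemma replaces joint Lipschitz continuity. It holds for steps of any length.

\begin{lemma}[Variation of Normalized Gradients]\label{lem:var}
Let $z_+$ be $z$ with $z^j$ replaced by $z^j+d/\sqrt{L_j(z)}$, and suppose $P(z_+)>0$. For every block $m$,
\[
\Big(\frac1n\sum_{i=1}^n\|G_{i,m}(z_+)-G_{i,m}(z)\|^2\Big)^{1/2}
\le\sqrt\chi\,\Big(\|d\|+\sqrt{8F(z)}\,\min\Big\{1,\frac{\|d\|}{P(z)}\Big\}\Big).
\]
\end{lemma}

\begin{proof}
Write $\hat u=u/\nrm u$. Let $T_i(z)$ be the linear map obtained from $\cM_i(\hat z^1,\dots,\hat z^\ell)$ by leaving slot $m$ free. Then $G_{i,m}(z)=T_i(z)^*\nabla f_i(\cM_i(z))$, and the difference in question equals
\[
T_i(z_+)^*\big[\nabla f_i(\cM_i(z_+))-\nabla f_i(\cM_i(z))\big]+\big[T_i(z_+)-T_i(z)\big]^*\nabla f_i(\cM_i(z)).
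\]
By \eqref{A3}, $T_i(z_+)$ has operator norm at most $\sqrt\chi$, and $\frac1n\sum_i\|\cM_i(z_+)-\cM_i(z)\|^2\le\|d\|^2$. This bounds the first term. The operator $T_i(z_+)-T_i(z)$ vanishes if $m=j$. Otherwise, its norm is at most $\sqrt\chi\,\nrm{\hat z_+^j-\hat z^j}$, and
\begin{equation}\label{eq:direction}
\nrm{\hat z_+^j-\hat z^j}\le2\min\Big\{1,\frac{\nrm{z_+^j-z^j}}{\nrm{z^j}}\Big\}\le2\min\Big\{1,\frac{\|d\|}{P(z)}\Big\}.
\end{equation}
We conclude with $\frac1n\sum_i\|\nabla f_i(\cM_i(z))\|^2\le2F(z)$ and Minkowski's inequality.
\end{proof}

The last lemma shows that the size cannot stay small once the gain is large.

\begin{lemma}[Gain and Size]\label{lem:size}
We have $D(z)\le\sqrt{2rB}\,P(z)$. If \eqref{eq:doubling} holds, then for every block $j$,
\[
D(z)\le\delta_j(z,G_j(z);4)+\tfrac52\,rP(z)^2 .
\]
\end{lemma}

\begin{proof}
Let $w_i=\cM_i(z)$. The Lipschitz continuity of $\sqrt{f_i}$ gives $f_i(0)-f_i(w_i)\le\sqrt{2f_i(0)}\,\|w_i\|$. Since $D(z)\le F(0)-F(z)$, the first claim follows from the Cauchy--Schwarz inequality and \eqref{eq:output}.

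For the second claim, test \eqref{eq:delta} with $d=\sqrt{L_j(z)}\,z^j$, which doubles block $j$. By multilinearity, \eqref{A2} and \eqref{eq:output},
\[
\ip{G_j(z)}d=\frac1n\sum_i\ip{\nabla f_i(w_i)}{w_i}\le F(z)-F(0)+\tfrac12rP(z)^2 .
\]
Moreover, $2\|d\|^2\le2rP(z)^2$ and $R_j(2z^j)-R_j(z^j)\le\sum_mR_m(z^m)$. Adding these three bounds gives $-\delta_j(z,G_j(z);4)\le-D(z)+\frac52rP(z)^2$.
\end{proof}

\section{Convergence rates of the scale-invariant residual}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Suppose \eqref{A1}--\eqref{A4} hold. Algorithm \ref{alg} stops almost surely and returns an $\epsilon$-solution.
\begin{enumerate}
\item If \eqref{eq:doubling} holds, its expected number of oracle calls is at most
\[
10n+\min\big\{144\,n,\ 9216\sqrt{\ell\kappa n}\big\}\,\frac\Delta{\epsilon^2}.
\]
\item For arbitrary regularizers, its expected number of oracle calls is
\[
\cO\Big(n+\frac{\min\big\{n\Delta,\ \sqrt{\ell\chi rn}\,\log(en)\,F(0)\big\}}{\epsilon^2}\Big).
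\]
\end{enumerate}
\end{theorem}

Both parts rest on the following description of one epoch. Index its steps by $k$, and write $D_k,P_k,\omega_k,\xi_k$ for the corresponding quantities. Let $e_k$ be the vector of all $\ell$ errors $g_m-G_m(z)$ at the $k$th iterate. We call the epoch \emph{accurate} if $\|e_k\|^2\le\eta^2/2$ for every estimate formed in it.

\begin{lemma}[One Epoch]\label{lem:epoch}
An epoch uses at most $4n$ oracle calls and, given the past, is accurate with probability at least $1/2$. In an accurate epoch, every step satisfies
\begin{equation}\label{eq:gain}
\omega_k>\eta^2,\qquad D_{k+1}\ge D_k^+:=D_k+\omega_k/2,
\end{equation}
and the end point is accepted. Either this point is an $\epsilon$-solution, or $\sum_k\xi_k>\Lambda$.
\end{lemma}

\begin{proof}
Every step has $\omega_k>\eta^2$ and hence $\xi_k>2\eta$. The charges of the steps that draw a batch sum to at most $\Lambda$, so there are at most $\Lambda/(2\eta)\le\sqrt n/4$ such steps. Their batches cost at most $2(n+\sqrt n/4)\le3n$ calls, and the final evaluation costs $n$.

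As long as $\|e_k\|^2\le\eta^2/2$, Lemma \ref{lem:step} gives \eqref{eq:gain}. The gain then stays positive, so $F<B$ and $P>0$ at both ends of the step. Since $\|d\|\le2\sqrt{\omega_k}$, the bound in Lemma \ref{lem:var} is at most $\sqrt\chi\,\xi_k$. If the step draws a batch, then $e_{k+1}-e_k$ has conditional mean zero and conditional second moment at most
\[
\ell\chi\,\xi_k^2/b\le\ell\chi\Lambda\,\xi_k/n .
\]
Stop the martingale $(e_k)$, which starts at zero, at the first index with $\|e_k\|^2>\eta^2/2$ or at the last estimate of the epoch. The stopped value has second moment at most $\ell\chi\Lambda^2/n=\eta^2/4$. By Markov's inequality, the epoch is accurate with probability at least $1/2$.

An accurate epoch increases the gain, so its end point is accepted. If $\sum_k\xi_k\le\Lambda$, it ended because $\delta_j(z,g_j;2)\le\eta^2$ for all $j$. Lemma \ref{lem:step} then gives $\cE(z)\le8(\eta^2+\eta^2/8)=\epsilon^2$.
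\end{proof}

Call an accurate epoch with $\sum_k\xi_k>\Lambda$ \emph{full}. Suppose that no run can contain more than $K$ full epochs. Then no run contains more than $K+1$ accurate ones, and the expected number of epochs is at most $2(K+1)$. Including the initial evaluations at $0$ and $z_0$, the expected cost is at most
\begin{equation}\label{eq:cost}
10n+8nK .
\end{equation}
It remains to bound $K$. We use throughout that $D(\bar z)$ never decreases.

\begin{proof}[Proof of Theorem \ref{thm:upper}, Part 1]
A full epoch increases the gain by at least $\eta^2/2$, so we may take $K=18\Delta/\epsilon^2$. This gives the first term in the minimum, and does not use \eqref{eq:doubling}.

For the second term, consider a step of a full epoch. Lemmas \ref{lem:size} and \ref{lem:step} give $D_k\le\frac98\omega_k+\frac52rP_k^2$, so
\[
D_k^+\le5r\max\{\omega_k,P_k^2\},\qquad\text{that is,}\qquad
\min\Big\{1,\frac{\sqrt{\omega_k}}{P_k}\Big\}\le\sqrt{\frac{5r\omega_k}{D_k^+}} .
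\]
Using also $D_k^+\le B$, $\ 2+6\sqrt5\le16$ and $\sqrt{\omega_k}\le\omega_k/\eta$, we obtain
\[
\xi_k\le16\sqrt{\frac{rB\,\omega_k}{D_k^+}}
\le\frac{16\sqrt{rB}}\eta\cdot\frac{2(D_k^+-D_k)}{\sqrt{D_k^+}}
\le\frac{64\sqrt{rB}}\eta\Big(\sqrt{D_{k+1}}-\sqrt{D_k}\Big).
\]
Summing over $k$ shows that a full epoch increases $\sqrt{D(\bar z)}$ by more than $\eta\Lambda/(64\sqrt{rB})$. The total increase over the run is at most $\sqrt{\vartheta B}-\sqrt{\vartheta B-\Delta}\le\Delta/\sqrt{\vartheta B}$. We may therefore take
\[
K=\frac{64\sqrt{r/\vartheta}\;\Delta}{\eta\Lambda}=1152\sqrt{\frac{\ell\kappa}n}\;\frac\Delta{\epsilon^2},
\]
and \eqref{eq:cost} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}, Part 2]
In a full epoch, $\omega_k/2\le B$. The first claim of Lemma \ref{lem:size} then gives
\[
D_k^+\le\sqrt{2rB}\,P_k+\sqrt{B\omega_k/2}\le3\sqrt{rB}\max\{\sqrt{\omega_k},P_k\}.
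\]
Consequently,
\[
\xi_k\le\frac{20\sqrt r\,B\sqrt{\omega_k}}{D_k^+}
\le\frac{40\sqrt r\,B}\eta\cdot\frac{D_k^+-D_k}{D_k^+}
\le\frac{40\sqrt r\,B}\eta\log\frac{D_{k+1}}{D_k}.
\]
Since $D\le B$, at most $20\sqrt r\,B\log(n)/(\eta\Lambda)=40\sqrt{\ell\chi r/n}\,B\log(n)/\eta^2$ full epochs start with gain at least $B/\sqrt n$. At most $1+2B/(\sqrt n\,\eta^2)$ full epochs start below this level, because each adds $\eta^2/2$ or more to the gain. Insert the sum of these counts, or $18\Delta/\epsilon^2$ if that is smaller, into \eqref{eq:cost}.
\end{proof}

Because $\kappa$ does not depend on the starting point, restarts give a linear rate.

\begin{corollary}
In the setting of Part 1, suppose that $\Phi(z)-\inf\Phi\le\mu\,\cE(z)$ whenever $\Phi(z)\le\Phi(z_0)$. Run Algorithm \ref{alg} with $\epsilon_t^2=2^{-t}\cE(z_0)$ for $t=1,\dots,T$, each time from the previous output. The last output satisfies $\Phi-\inf\Phi\le2^{-T}\mu\,\cE(z_0)$, and the expected number of calls is $\cO\big((n+\mu\sqrt{\ell\kappa n})\,T\big)$.
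\end{corollary}

\begin{proof}
Run $t$ starts with a gap of at most $2\mu\epsilon_t^2$ and ends with a gap of at most $\mu\epsilon_t^2$. Apply Theorem \ref{thm:upper} to each run.
\end{proof}

\section{Lower bound for randomized algorithms}\label{sec:lower}

In this section, $z=(x,y)$ and $R_1=R_2=0$. An algorithm knows the parameters, the norms and $z_0$. It may query any components at any points, adaptively and at random. Fix $n\ge1$, $\chi\ge1$, $1\le r\le n$ and $0<\vartheta\le1/2$, and put $\kappa=\chi r/\vartheta$. The letter $C$ denotes absolute constants.

\paragraph{The chain}
Let $\sigma$ be a non-decreasing $C^\infty$ function with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $\sigma'\le2$. Define
\[
\phi(u)=6\int_{-\infty}^u\sigma(2-|v|)\,dv,\qquad
\Psi(u)=200\int_{-\infty}^u\sigma(2v-1)\sigma(3-v)\,dv,\qquad
\tau(u)=\sigma(2-u)^2 .
\]
The functions $\phi$ and $\Psi$ are non-decreasing. We have $0\le\phi\le24$ and $\phi'=6$ on $[-1,1]$. We have $0\le\Psi\le500$, $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi'=200$ on $[1,2]$. The function $\tau$ decreases from $1$ to $0$ on $[1,2]$, and $|\tau'|\le4\sqrt\tau$.

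Let $N$ and $d$ be positive integers. The variables $p$, $s$ and $q_1,\dots,q_n$ each lie in $(\R^d)^N$, and $q=(q_1,\dots,q_n)$. For $t\le N$, let $u_t$ and $v_t$ be unit vectors in the $t$th copy of $\R^d$, and let $O_{1,t},\dots,O_{n,t}$ be orthogonal maps of that copy. Put $O_i=\bigoplus_tO_{i,t}$ and $Op=n^{-1/2}(O_1p,\dots,O_np)$, so that $\|Op\|=\|p\|$. In terms of the orthonormal coordinates
\[
a_t=\ip{u_t}p,\qquad b_{t,i}=\ip{O_iu_t}{q_i},\qquad s_t=\ip{v_t}s,
\]
define
\begin{gather*}
m_t=\sigma\Big(\frac4n\sum_{i=1}^n\sigma(4\sqrt n\,b_{t,i}-1)-2\Big),\qquad
\Pi_t=\sigma\Big(1-\sum_{t'<t}\tau(s_{t'})\Big),\\
K_t=\tau(s_t)\big(\phi(a_t)+m_t\,\phi(s_t)\big).
\end{gather*}
The majority gate $m_t$ is non-decreasing in each $b_{t,i}$. It equals $0$ if at least half of the numbers $\sqrt n\,b_{t,i}$ are at most $\frac14$. It equals $1$ if at least three quarters of them are at least $\frac12$. For a number $\Gamma\ge N$, let
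\[
h(p,q,s)=\zeta\sum_{t=1}^N\big(\Psi(s_t)+\Pi_tK_t\big),\qquad
\zeta=\sigma\big(2-\|(p,q,s)\|/\sqrt\Gamma\big).
\]

The objective will contain $-h$. The factor $\Pi_t\tau(s_t)$ selects the first level whose switch $s_t$ is off. That level pushes $p$ towards $u_t$, and a bilinear term then pulls $q$ towards $Ou_t$. Once most $q_i$ have followed, the switch turns on and $p$ and $q$ are released. The release keeps the moduli from growing along the chain. Following $Ou_t$ is expensive, because $O_iu_t$ can be learned only from component $i$.

\begin{lemma}[Smoothness]\label{lem:smooth}
There is an absolute constant $C_1\ge1$ such that $0\le h\le C_1N$ and $\|\nabla^2h\|\le C_1$ everywhere, and $\|\nabla_{(p,q)}h\|\le C_1$ wherever $\|(p,q,s)\|<\sqrt\Gamma$.
\end{lemma}

\begin{proof}
The gradient and Hessian of $m_t$ have norm at most $C$. Hence $K_t\le48\tau(s_t)$, $\|\nabla K_t\|^2\le C\tau(s_t)$ and $\|\nabla^2K_t\|\le C$. Different $K_t$ depend on disjoint sets of coordinates.

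At a given point, let $I=\{t:\sum_{t'<t}\tau(s_{t'})<1\}$. Then $\sum_{t\in I}\tau(s_t)\le2$. For $t\notin I$, the function $\Pi_t$ vanishes there with all its derivatives. For $t\in I$, the bound $|\tau'|^2\le16\tau$ gives $\|\nabla\Pi_t\|,\|\nabla^2\Pi_t\|\le C$. Let $e$ be a unit vector and $e_t$ its projection onto the coordinates of level $t$. The second derivative of $\sum_t\Pi_tK_t$ along $e$ is at most
\[
C\sum_{t\in I}\Big(\|e_t\|^2+\sqrt{\tau(s_t)}\,\|e_t\|+\tau(s_t)\Big)\le C
\]
in absolute value. The gradient of this sum is at most $C$ by the same estimates. Adding $\sum_t\Psi(s_t)$, which does not involve $(p,q)$, gives a function whose value, gradient and Hessian are at most $CN$, $C\sqrt N$ and $C$. Finally, $\|\nabla\zeta\|\le C/\sqrt N$ and $\|\nabla^2\zeta\|\le C/N$.
\end{proof}

\paragraph{The instance}
Set
\[
C_2=200(C_1+1),\quad\Gamma=C_2N,\quad\lambda=\tfrac12\min\{1,\sqrt{\kappa/n}\},\quad\alpha^2=\lambda\Gamma,\quad\beta^2=\frac\Gamma{4\vartheta},
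\]
and $H=\frac32\|p\|^2+\frac12\|q\|^2+\frac12\|s\|^2+C_1N-h$. Then $H\ge\frac12\|(p,q,s)\|^2$ and $\|\nabla^2H\|\le C_2$. The two blocks are $x=(x_0,x_p,x_s)$ and $y=(y_0,y_q)$, where $x_0,y_0\in\R$ and $y_q=(y_{q,1},\dots,y_{q,n})$. They carry the norms
\[
\nrm x=\max\{\|x_p\|,\|x\|/\sqrt r\},\qquad\nrm y=\max\{\|y_q\|,\|y\|/\sqrt r\}.
\]
With the bilinear expressions $w=x_0y_0$, $\ p=\alpha y_0x_p$, $\ q=\alpha x_0y_q$ and $s=\sqrt\Gamma\,y_0x_s$, define
\begin{equation}\label{eq:hard}
F_i(x,y)=\frac\Gamma2(w-1)^2+H(p,q,s)+\frac{\alpha^4}{2N}\|x_p\otimes y_q\|^2
+\frac12\Big(\beta-\frac{\sqrt n\,\alpha^2}\beta\ip{O_ix_p}{y_{q,i}}\Big)^2 .
\end{equation}
The starting point $z_0$ has $x_0=y_0=1$ and all other entries zero.

\begin{lemma}[Admissibility]\label{lem:adm}
The instance satisfies \eqref{A1}--\eqref{A4} with the moduli
\begin{equation}\label{eq:moduli}
L_1=2C_2\Gamma r\,\nrm y^2,\qquad L_2=2C_2\Gamma r\,\nrm x^2 .
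\end{equation}
Its explained fraction is at least $\vartheta$, and $F(z_0)-\inf F\le\Gamma/200$. If $F(z)\le F(z_0)$, then $|w-1|\le\frac1{10}$ and $\|(p,q,s)\|\le\sqrt\Gamma/10$.
\end{lemma}

The common factor in \eqref{eq:moduli} is removed by using $\sqrt{2C_2\Gamma r}\,x$ as the first block. This substitution leaves $\cE$ unchanged, so we keep the present variables.

\begin{proof}
Let $\cM_i(x,y)$ have the six entries
\[
\sqrt\Gamma\,w,\quad\sqrt{C_2}\,p,\quad\sqrt{C_2}\,q,\quad\sqrt{C_2}\,s,\quad
\frac{\alpha^2}{\sqrt N}\,x_p\otimes y_q,\quad
\frac{\sqrt n\,\alpha^2}\beta\ip{O_ix_p}{y_{q,i}} .
\]
Then \eqref{eq:hard} is a non-negative function of $\cM_i(x,y)$ with $1$-Lipschitz gradient. Let $J=\min\{\nrm x\|y\|,\|x\|\nrm y\}$. The first five entries are disjoint parts of $x\otimes y$ with squared weights at most $C_2\Gamma$. Their squared norms therefore sum to at most $C_2\Gamma\|x\|^2\|y\|^2\le C_2\Gamma rJ^2$. The square of the last entry is at most $4\vartheta n\lambda^2\Gamma\|x_p\|^2\|y_{q,i}\|^2$. This is at most $\chi r\Gamma J^2$ for each $i$, and its average over $i$ is at most $\Gamma J^2$. Thus \eqref{A3} holds with \eqref{eq:moduli}.

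The average of the last term in \eqref{eq:hard} is at least $\beta^2/2-\alpha^2\|x_p\|\|y_q\|$. Combining it with the third term yields
\[
F(z)\ge\tfrac12\beta^2+\tfrac\Gamma2(w-1)^2+\tfrac12\|(p,q,s)\|^2-\tfrac N2,
\qquad\text{while}\qquad F(z_0)\le\tfrac12\beta^2+C_1N .
\]
The claims on the gap and the sublevel set follow. Finally, $F(0)-F(z_0)=\Gamma/2$, and $F(0)\le\frac\Gamma{8\vartheta}+\frac\Gamma2+\frac\Gamma{200}\le\frac\Gamma{2\vartheta}$.
\end{proof}

We now show that an approximate solution must have passed through every level.

\begin{lemma}[No Early Solutions]\label{lem:noearly}
There are absolute constants $c_0>0$ and $N_0$ with the following property. Suppose $N\ge N_0$ and $\alpha^2\ge r$. If $F(z)\le F(z_0)$ and $\cE(z)\le c_0\lambda$, then $s_t>2$ for all $t$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:adm}, $w\in[0.9,1.1]$ and $\zeta=1$ near the point. Replacing $(x,y)$ by $(tx,y/t)$ with $t\neq0$ changes none of $F$, $\cE$, $w$, $p$, $q$, $s$. So we may assume $x_0=y_0=\sqrt w$. With $x_0$ and $y_0$ fixed, $F$ equals a constant plus
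\[
H_w(p,q,s)=H(p,q,s)-\frac{\ip{Op}q}w+\frac{Q(p,q)}{w^2},\qquad
Q=\frac{\|p\|^2\|q\|^2}{2N}+\frac1{2\beta^2}\sum_i\ip{O_ip}{q_i}^2 .
\]
Let $\rho=\|(p,q)\|$. The polynomial $Q$ is non-negative and homogeneous. Since $\beta^2\ge N$, it satisfies $\|\nabla Q\|\le\rho^3/N$.

\emph{Step 1: the gradient is small in the chain variables.}
We have $\|x\|^2\le2+\|x_p\|^2$ and $\|y\|^2\le2+\|y_q\|^2$. As $\alpha^2\ge r$, both $r\nrm x^2$ and $r\nrm y^2$ are at most $2(1+\rho^2)$. The chain rule and $\alpha^2\le\Gamma$ give $\|\nabla F\|^2\ge0.9\,\alpha^2\|\nabla H_w\|^2$. Therefore
\[
\cE(z)\ge\frac{\|\nabla F\|^2}{2\max\{L_1,L_2\}}\ge\frac{\lambda\|\nabla H_w\|^2}{9C_2(1+\rho)^2},
\]
and $\|\nabla H_w\|\le c(1+\rho)$ with $c=3\sqrt{C_2c_0}$. On the other hand, Lemma \ref{lem:smooth} gives
\[
\ip{\nabla H_w}{(p,q,0)}\ge3\|p\|^2+\|q\|^2-\tfrac{20}9\|p\|\|q\|-C_1\rho\ge\tfrac12\rho^2-C_1\rho .
\]
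If $c\le\frac14$, it follows that $\rho\le4C_1+1$. Taking $c_0$ small and $N_0$ large, we obtain
\begin{equation}\label{eq:small}
\big\|\nabla\big(H-\mu\ip{Op}q\big)\big\|\le\tfrac1{10},\qquad\mu:=1/w\in[\tfrac{10}{11},\tfrac{10}9].
\end{equation}

\emph{Step 2: every switch is on or off.}
Each $\Pi_{t'}$ is non-decreasing in $s_t$, and each $K_{t'}$ is non-negative. The $v_t$-component of \eqref{eq:small} thus gives
\begin{equation}\label{eq:switch}
s_t\ge\Psi'(s_t)-48|\tau'(s_t)|+\Pi_t\tau(s_t)m_t\phi'(s_t)-\tfrac1{10}.
\end{equation}
For $s_t\in[1,2]$, the right side is at least $200-192-\frac1{10}>2$. Hence $s_t\notin[1,2]$ for all $t$.

\emph{Step 3: no switch is off.}
Suppose $t$ is the first index with $s_t<1$. Then $\tau(s_{t'})=0$ for $t'<t$, $\ \Pi_t=\tau(s_t)=1$, and $\Pi_{t'}=0$ for $t'>t$. As a function of $(p,q)$, $h$ is therefore $\phi(a_t)+m_t\phi(s_t)$ plus a constant. The components of \eqref{eq:small} along $u_t$ and the vectors $O_iu_t$ give
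\[
3a_t\ge\frac\mu{\sqrt n}\sum_ib_{t,i}+\phi'(a_t)-\tfrac1{10},\qquad
b_{t,i}\ge\frac{\mu a_t}{\sqrt n}-\varepsilon_i,
\]
where $\varepsilon_i\ge0$ and $\sum_i\varepsilon_i^2\le\frac1{100}$. Substituting the second inequality into the first yields
\[
(3-\mu^2)a_t\ge\phi'(a_t)-\tfrac14,\qquad\text{where }1\le3-\mu^2\le3 .
\]
This implies $a_t\ge-\frac14$, and then $a_t>1$ because $\phi'=6$ on $[-1,1]$. At most $n/16$ indices have $\sqrt n\,\varepsilon_i>0.4$, and all other indices have $\sqrt n\,b_{t,i}\ge\frac12$. So $m_t=1$. Now \eqref{eq:switch} implies $s_t\ge\phi'(s_t)-\frac1{10}$. This gives first $s_t\in[-\frac1{10},1)$ and then $s_t\ge5.9$, a contradiction.
\end{proof}

The next lemma bounds the speed at which an algorithm can move along the chain. Draw all $u_t$, $v_t$ and $O_{i,t}$ independently from the uniform (Haar) distributions.

\begin{lemma}[Slow Progress]\label{lem:hide}
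If $d$ is large enough, then for every algorithm that makes fewer than $Nn/2$ oracle calls, the output satisfies $s_N<\frac14$ or $\|(p,q,s)\|>2\sqrt\Gamma$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Fix the algorithm's random seed and regard its output as one more query. Divide the queries into consecutive phases of length $\lceil n/2\rceil$. There are at most $N$ phases. Call a query in phase $t$ \emph{benign} if $\|(p,q,s)\|>2\sqrt\Gamma$, or if both of the following hold:
\begin{enumerate}[label=(\alph*)]
\item $|s_{t'}|<\frac14$ for all $t'\ge t$;
\item $\sqrt n\,|b_{t,i}|<\frac14$ for every component $i$ not queried earlier in phase $t$.
\end{enumerate}
Near a point satisfying (a) and (b), we have $m_t=0$, $\tau(s_t)=1$, $\Pi_{t'}=0$ for $t'>t$, and $\Psi(s_{t'})=0$ for $t'\ge t$. Hence, near any benign query, $h$ coincides with
\[
h^{(t)}=\zeta\Big(\Pi_t\,\phi(a_t)+\sum_{t'<t}\big(\Psi(s_{t'})+\Pi_{t'}K_{t'}\big)\Big).
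\]
Consider the \emph{ideal run}, in which queries of phase $t$ are answered using $h^{(t)}$ in place of $h$. It agrees with the true run up to the first query that is not benign. It suffices to show that all its queries are benign with probability at least $3/4$.

The function $h^{(t)}$ involves only $u_t$ and the random objects of earlier levels. Apart from this, an answer from component $i$ is determined by the query and the products $O_ix_p$ and $O_i^\top y_{q,i}$. Fix a query of phase $t$ in the ideal run. All expectations below are restricted to the event $\|(p,q,s)\|\le2\sqrt\Gamma$.

For $t'\ge t$, the query is independent of $v_{t'}$. Thus $\EE s_{t'}^2\le4\Gamma/d$.

Next fix $i$. Let $\mathcal G$ be generated by all random objects other than $O_{i,t}$, together with the products with $O_{i,t}$ and $O_{i,t}^\top$ formed before phase $t$. The event that $i$ has not been queried earlier in phase $t$ belongs to $\mathcal G$, and on this event the query is $\mathcal G$-measurable. Given the image of one vector, a Haar orthogonal map restricts to a uniform isometry between the orthogonal complements of that vector and its image. The same holds for the transpose. Applying this to one product at a time, we find that, given $\mathcal G$, the map $O_{i,t}$ is known on a subspace $V$ with $\dim V\le2Nn$ and is a uniform isometry from $V^\perp$ onto $(O_{i,t}V)^\perp$. The subspace $V$ is determined before phase $t$, so it is independent of $u_t$. On the event above, we conclude that
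\[
\EE\,b_{t,i}^2\le4\Gamma\Big(\EE\|\mathrm{proj}_Vu_t\|^2+\frac1{d-2Nn}\Big)\le4\Gamma\Big(\frac{2Nn}d+\frac1{d-2Nn}\Big).
\]
Both bounds tend to zero as $d\to\infty$. Markov's inequality and a union bound over at most $Nn(N+n)$ conditions complete the proof.
\end{proof}

Combining these lemmas shows that Part 1 of Theorem \ref{thm:upper} cannot be improved.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $n,\chi,r\ge1$, $\ 0<\vartheta\le1/2$ and $\Delta/\epsilon^2\ge Cn$. Consider the two-block instances of \eqref{eq:problem}, in any dimension, that have no regularizers, satisfy \eqref{A1}--\eqref{A4}, have explained fraction at least $\vartheta$, and have initial gap at most $\Delta$. A randomized algorithm that finds an $\epsilon$-solution of each such instance with probability at least $1/2$ makes, in the worst case, at least
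\[
c\,\min\Big\{n,\sqrt{\frac{n\chi r}\vartheta}\Big\}\,\frac\Delta{\epsilon^2}
\]
oracle calls.
\end{theorem}

\begin{proof}
Replacing $r$ by $\min\{r,n\}$ shrinks the class and leaves the bound unchanged, so assume $r\le n$. Take
\[
N=\Big\lfloor\frac{c_0\lambda\Delta}{(C_1+1)\epsilon^2}\Big\rfloor .
\]
Since $\lambda^2\ge r/(4n)$, the conditions $N\ge N_0$ and $\alpha^2=\lambda C_2N\ge r$ hold when $C$ is large.

With $\theta=\epsilon^2/(c_0\lambda)$, replace each loss $f_i$ by $\theta f_i(\cdot/\sqrt\theta)$, and multiply the first block of $z_0$ by $\sqrt\theta$. The new objective is $\theta F(x/\sqrt\theta,y)$. This preserves the assumptions and the explained fraction, and multiplies both $\cE$ and the gap by $\theta$. By Lemma \ref{lem:adm}, the new gap is at most $\theta(C_1+1)N\le\Delta$.

By Lemmas \ref{lem:adm} and \ref{lem:noearly}, an $\epsilon$-solution has $\|(p,q,s)\|\le\sqrt\Gamma/10$ and $s_N>2$ in the original variables. By Lemma \ref{lem:hide}, an algorithm with fewer than $Nn/2$ calls returns such a point with probability at most $1/4$ on the random instance, and hence on some fixed instance. Finally, $Nn/2\ge c\min\{n,\sqrt{\kappa n}\}\Delta/\epsilon^2$.
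\end{proof}

Stopping Algorithm \ref{alg} at twice the bound in Theorem \ref{thm:upper} gives success probability at least $1/2$, so the two theorems match.

\begin{remark}
The dependence on $r$ is not an artifact of unusual norms. For an integer $r\ge2$, identify $x$ with the block-diagonal matrix whose $r$ one-column blocks are $x_p$ and $r-1$ copies of $(x_0,x_s)/\sqrt{r-1}$, and treat $y$ likewise. The Frobenius norm of this matrix is $\|x\|$, and its spectral norm lies between $\nrm x$ and $\sqrt2\,\nrm x$. Theorem \ref{thm:lower} therefore also holds when the blocks are spaces of matrices with $r$ columns and the moduli are squared spectral norms.
\end{remark}

\section{Application to Sparse-NMF and Sparse-PCA}

Let $A\in\R^{m_1\times m_2}$ have $Z$ non-zero entries and, without loss of generality, no zero row or column. Put $m=m_1+m_2$, and let $r\le m$. Consider
\[
\min_{X\in\R^{m_1\times r},\ Y\in\R^{r\times m_2}}\ \tfrac12\|A-XY\|_F^2+R_1(X)+R_2(Y).
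\]
In Sparse-NMF, the regularizers impose $X,Y\ge0$ and limit the number of non-zero entries in each column of $X$. In Sparse-PCA, they are multiples of the $\ell_1$ norm. Both choices satisfy \eqref{eq:doubling}, and their proximal maps cost $\cO(rm)$ operations. For Sparse-NMF, any feasible pair with $\ip A{XY}>0$ satisfies \eqref{A4} once $X$ is scaled optimally.

We use spectral norms, and count the top eigenvalue of an $r\times r$ matrix as $\cO(r^3)$ operations. The bound for PALM is then $\cO((rZ+r^2m)\|A\|_F^2/\epsilon^2)$ operations. To improve it, we sample rows and columns by squared length \cite{fkv} and apply them to differences of iterates, as is done for matrix games in \cite{games}.

\begin{corollary}\label{cor:nmf}
Suppose \eqref{A4} holds and $\epsilon\le\|A\|_F$. An $\epsilon$-solution of either problem can be computed with an expected number of operations of order
\[
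rZ+r^2\sqrt{mZ}\;\|A\|_F^2/\epsilon^2 .
\]
\end{corollary}

\begin{proof}
Lemmas \ref{lem:step} and \ref{lem:size} apply to $F$ viewed as a single component. The normalized gradients are $G_1=X(Y\hat Y^\top)-A\hat Y^\top$ and $G_2=(\hat X^\top X)Y-\hat X^\top A$, where $\hat X=X/\nrm X$ and $\hat Y=Y/\nrm Y$. We compute their first terms exactly, in $\cO(r^2m)$ operations per step.

When $Y$ changes, let $E=\hat Y_+-\hat Y$. Draw a column index $c$ with probability $\pi_c=\|A_{\cdot c}\|^2/\|A\|_F^2$. Then $A_{\cdot c}E_{\cdot c}^\top/\pi_c$ is an unbiased estimate of $AE^\top$ that costs $\cO(rm)$ operations. By \eqref{eq:direction}, its second moment is $\|A\|_F^2\|E\|_F^2\le2Br\nrm E^2\le r\xi^2$. When $X$ changes, we sample rows in the same way.

The epoch counts in Section \ref{sec:upper} use only that each sample is unbiased with variance at most $\chi\xi^2$ per block. They therefore hold for this sampler with the algorithmic parameters $\chi=r$ and $n=\lceil Z/m\rceil$. Since $\Delta\le\vartheta\|A\|_F^2/2$, the expected number of epochs is
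\[
\cO\big(1+\min\{1,r/\sqrt n\}\,\|A\|_F^2/\epsilon^2\big).
\]
An epoch consists of one exact evaluation, $\cO(n)$ samples and $\cO(1+\sqrt{n/r})$ steps. It costs $\cO(rZ+r^2m)$ operations, because $2r^2m\sqrt{n/r}\le rmn+r^2m$ and $m\le2Z$. Multiplying the two bounds proves the claim.
\end{proof}

\section{Conclusion}

For multilinear models, variance reduction does not require a global Lipschitz constant, bounded iterates or steps shorter than PALM's. For two blocks, regularizers satisfying \eqref{eq:doubling}, $\vartheta\le1/2$ and small $\epsilon$, the optimal oracle complexity is of order $\min\{n,\sqrt{n\chi r/\vartheta}\}\Delta/\epsilon^2$. The rank and the explained fraction take the place of the joint Lipschitz constant, and both are unavoidable.

Some questions remain. We do not know whether the weaker bound for arbitrary regularizers, or the dependence on $\ell$, is sharp. Our hard instance uses a non-convex loss, so convex losses may admit faster methods. The results concern stationarity and make no claim that the factors converge. We have not optimized the constants or tested the method numerically.

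\end{document}
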